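# LINEARIZING PEAK CROSS-CORRELATION AT A SMALL FIXED MARGIN $\varepsilon$ TAKES $N^{\Theta(1/\sqrt{\varepsilon})}$ FEATURES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A peak detector labels a time signal by thresholding its largest cross-correlation with one filter. We ask how many features a linear classifier needs to reproduce every such detector. Signals and filters have length $N$ and energy at most one, and no error is allowed outside a margin $\varepsilon$. For $N^{-1/36}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant, we prove that the answer is $N^{\Theta(1/\sqrt\varepsilon)}$. The random convolutional features of Jiménez and Raj attain this bound. The matching lower bound holds for all feature maps, with unrestricted weights. In the same range, the same bound governs the weight norm that a Support Vector Machine with the best bounded kernel needs in the worst case. Learners that use statistical queries can improve the exponent by at most a factor $O(\log(1/\varepsilon))$.

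***Index Terms—*** Time Signal Classification, Random Convolutional Features, Kernel Machines, Sign Rank, Statistical Queries.

## 1. INTRODUCTION

A basic way to classify a time signal is to search it for a pattern whose position is unknown. Given a filter $\mathbf w$ and a signal $\mathbf f$ of length $N$, one computes the circular cross-correlation and its peak,

$$(\mathbf w\star\mathbf f)_s=\sum_t w_tf_{t+s},\qquad p(\mathbf w,\mathbf f)=\max_s(\mathbf w\star\mathbf f)_s, \tag{1}$$

and compares the peak with a threshold. This rule is a matched filter, and also a convolutional network with one filter and global max pooling.

The peak is not a positive definite kernel [2]. Jiménez and Raj [1] therefore work with the cross-correlation kernel of [2],

$$\mathcal K(\mathbf w,\mathbf f)=\frac1N\sum_s\exp\big(\gamma(\mathbf w\star\mathbf f)_s\big). \tag{2}$$

Following [3], they approximate it by an inner product of random convolutional features, so that only a linear classifier has to be trained. Linear classifiers on random filters have since become a standard tool for time series [4].

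The cost of this substitution is less well understood. For $\gamma^{-1}\log\mathcal K$ to be within $\varepsilon$ of the peak, one takes $\gamma$ of order $\varepsilon^{-1}\log N$. The guarantee in [1] then calls for $N^{O(1/\varepsilon)}$ features, although the detector has only $N+1$ parameters. Could better features bring this down to a fixed power of $N$? Would it help to train the filters?

The closest earlier work concerns intersections of $N$ halfspaces, of which the negative region of a peak detector is a special case. Klivans and Servedio [5] represent such intersections, with margin $\varepsilon$, by Chebyshev polynomials of degree $O(\varepsilon^{-1/2}\log N)$. Goel and Klivans [6] learn them in polynomial time for each fixed margin. Superpolynomial lower bounds are known for statistical queries [7] [8] and for the number of features [9]. They use margins that shrink with the size of the problem, and halfspaces that need not be shifts of one filter. Separations between learned and fixed features have also been proved for other targets [10] [11]. To our knowledge, these results leave open a bound of the form $C(\varepsilon)N^{O(1)}$, even for general intersections of $N$ halfspaces in $\mathbb R^N$.

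We rule out such a bound and determine the exponent up to a constant factor. For every small fixed margin, and for margins down to $N^{-1/36}$, it is $\Theta(1/\sqrt\varepsilon)$. The features of [1] attain it when $\gamma$ has order $\varepsilon^{-1/2}\log N$. This upper bound adapts the Chebyshev argument of [5]. The lower bounds are the main contribution.

Section 2 states the results. Section 3 describes the hard instances and Section 4 concludes. The proofs are in the appendix.

## 2. METHODS

We first define what it means to replace peak detectors by linear classifiers. We then state the upper bound and three lower bounds.

**Notation:** $\mathbb B$ is the Euclidean unit ball of $\mathbb R^N$, and $M$ is the number of features. Unmarked norms are Euclidean and logarithms are natural. The symbols $C,c,c_0,c_1,c_2,\varepsilon_0$ denote positive absolute constants. $T_d$ is the Chebyshev polynomial of degree $d$.

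### 2.1. Peak Detectors and Random Convolutional Features

**Definition.** The *peak detector* with filter $\mathbf w\in\mathbb B$, threshold $\theta\in[-1,1]$ and margin $\varepsilon$ gives $\mathbf f\in\mathbb B$ the label $\lambda=+1$ if $p(\mathbf w,\mathbf f)\ge\theta+\varepsilon$, and $\lambda=-1$ if $p(\mathbf w,\mathbf f)\le\theta$. Other signals receive no label.

A map $\phi:\mathbb B\to\mathbb R^M$ *linearizes* these detectors if, for every $(\mathbf w,\theta)$, some $\mathbf a\in\mathbb R^M$ satisfies $\lambda\langle\mathbf a,\phi(\mathbf f)\rangle>0$ for all labeled signals. The least such $M$ is denoted $M^*(N,\varepsilon)$.

The map need not be continuous, shift invariant or efficiently computable. An offset can be included as a constant feature.

The random convolutional features of [1] are

$$\psi(\mathbf f)_i=\frac{\sqrt2}{N\sqrt M}\,e^{\gamma\|\mathbf f\|^2/2}\sum_s\cos\big((\mathbf v_i\star\mathbf f)_s+u_i\big),$$

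where the filters $\mathbf v_i\sim\mathcal N(0,\gamma I)$ and the uniform phases $u_i\in[0,2\pi]$ are independent. Theorem 1 of [1] states that $\mathbb E\langle\psi(\mathbf w),\psi(\mathbf f)\rangle=\mathcal K(\mathbf w,\mathbf f)$.

### 2.2. Theoretical Results

**Theorem 1.** Let $N\ge2$, $0<\varepsilon\le1$, $\gamma=\lceil\log(8N)/\sqrt\varepsilon\rceil$ and $M\ge N^{C/\sqrt\varepsilon}$. With probability at least $1-1/N$, the map $\psi$ linearizes all peak detectors of margin $\varepsilon$ simultaneously. The weights can be chosen so that $\lambda\langle\mathbf a,\psi(\mathbf f)\rangle\ge1$ on labeled signals and $\|\mathbf a\|\sup_{\mathbb B}\|\psi\|\le N^{C/\sqrt\varepsilon}$.

*Proof. (see appendix)*

The main result says that other features can improve only the constant in this exponent.

**Theorem 2.** If $N^{-1/36}\le\varepsilon\le\varepsilon_0$, then

$$N^{c/\sqrt\varepsilon}\ \le\ M^*(N,\varepsilon)\ \le\ N^{C/\sqrt\varepsilon}.$$

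*Proof. (see appendix)*

Since $M^*$ can only grow as the margin shrinks, all smaller margins need $\exp(N^{\Omega(1)})$ features. The theorem also covers uniform approximations $|p(\mathbf w,\mathbf f)-\langle\phi_1(\mathbf w),\phi_2(\mathbf f)\rangle|<\varepsilon/2$, because adding a constant feature to $\phi_2$ then gives a linearization.

A kernel machine may use infinitely many features, and its relevant resource is the norm of its weights. The next result bounds that norm, even if only a slight reduction of the average loss is wanted.

**Theorem 3.** Let $N^{-1/36}\le\varepsilon\le\varepsilon_0$, and let $\phi$ map $\mathbb B$ into the unit ball of a real Hilbert space. There are a peak detector of margin $\varepsilon$ and a distribution on its labeled signals such that

$$\mathbb E\max\big(0,1-\lambda\langle\mathbf a,\phi(\mathbf f)\rangle\big)\ge1-N^{-c/\sqrt\varepsilon}\qquad\text{whenever }\|\mathbf a\|\le N^{c/\sqrt\varepsilon}.$$

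*Proof. (see appendix)*

The zero classifier has loss 1. After rescaling $\psi$, Theorem 1 achieves loss 0 with norm $N^{C/\sqrt\varepsilon}$.

Finally, we allow the representation to be trained. A *statistical query* of tolerance $\tau$ returns the expectation of a chosen function $q(\mathbf f,\lambda)\in[-1,1]$ with error at most $\tau$ [12]. This model includes gradient descent on any architecture, provided that the gradients are bounded and their expectations are known only to that tolerance.

**Theorem 4.** Let $N^{-1/36}\le\varepsilon\le\varepsilon_0$ and $R=N^{c/(\sqrt\varepsilon\log(1/\varepsilon))}$. Consider a randomized learner that makes at most $R$ statistical queries of tolerance $1/R$. There are a peak detector of margin $\varepsilon$, a distribution on its labeled signals, and valid answers for which the learner has classification error at least $1/2-1/R$, with probability at least $0.99$.

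*Proof. (see appendix)*

For comparison, the statistical-query perceptron [13] on the features of Theorem 1 reaches any fixed error with $N^{O(1/\sqrt\varepsilon)}$ queries and inverse tolerance. Theorems 2–4 also apply to the larger class of intersections of $N$ halfspaces with a margin.

## 3. HARD INSTANCES

This section presents the three ingredients of the lower bounds. Assume from now on that $N^{-1/36}\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ sufficiently small. In particular, $N$ is large. Set

$$r=\Big\lfloor\frac{\log N}{36\log(1/\varepsilon)}\Big\rfloor\ge1,\qquad L=8r,\qquad m=\lceil N^{1/4}\rceil. \tag{3}$$

### 3.1. One Lag Encodes Many Variables

The digits of a lag can act as separate variables. A single peak then solves a constraint satisfaction problem whose coefficients are split between the filter and the signal.

**Lemma 1.** Let $2\le n\le\varepsilon^{-4/5}$, $J\le4nL$ and $H=\mathbb Z_2^r\times\mathbb Z_n^L$. For $j\le J$, let $g_j=\operatorname{Re}(\zeta_j\chi_j)$, where $|\zeta_j|\le1$ and $\chi_j$ is a character of $H$ involving at most four coordinates. Define

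$$V(\mathbf y)=\max_{h\in H}\frac1J\sum_jy_jg_j(h).$$

There are maps $U\mapsto\mathbf w_U\in\mathbb B$ and $X\mapsto\mathbf f_X\in\mathbb B$, defined on $J$-tuples of vectors in the unit ball of $\mathbb R^m$, such that

$$\Big|p(\mathbf w_U,\mathbf f_X)-\tfrac49-\tfrac4{225}V(\mathbf y)\Big|\le2\varepsilon\quad\text{whenever }\max_j|\langle U_j,X_j\rangle-y_j|\le\varepsilon.$$

### 3.2. Sparse Equations

The constraints will be parities of three variables. The next lemma is a standard property of random systems, used for instance in [14].

**Lemma 2.** There are $A\in\mathbb F_2^{L\times r}$, with at most three ones in each row, and $\mathbf e\in\mathbb F_2^L$ such that:

1. Every nonempty set of rows with sum zero has more than $c_0r$ elements.
2. For every $\boldsymbol\sigma\in\mathbb F_2^r$, the vectors $A\boldsymbol\sigma$ and $\mathbf e$ differ in at least $L/4$ positions.

Write $\mathcal S$ for the family of nonempty sets of rows with sum zero. O'Donnell and Servedio [15] multiply degree lower bounds by taking a parity of copies. Here property 1 plays that role, while property 2 keeps the margin independent of the number of copies.

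### 3.3. Hiding One Bit

The right-hand side of each equation is hidden in an array of penalties with two rows. The correct row has a zero entry and the other row has none.

**Lemma 3.** For every sufficiently large integer $k$, there are $2\le n\le2k^{4/3}$ and finitely supported distributions $\pi_0,\pi_1$ on nonnegative arrays $z\in\mathbb R^{\mathbb Z_2\times\mathbb Z_n}$ with $\|z\|_1\le1$, such that:

1. Under $\pi_b$, row $b$ contains a zero, and all entries of the other row are at least $\delta=(\log k)^2/(200k^2)$.
2. If a polynomial $G$ has modulus at most 1 on the complex ball $\|z\|_1\le4$, then $|\mathbb E_{\pi_0}G-\mathbb E_{\pi_1}G|\le e^{-k/10}$.

The lemma combines moment matching, as used in support size estimation [16], with the exponential tail decay used for dual polynomials in [17]. The factor $(\log k)^2$ is what makes Theorem 2 tight. It allows $k\asymp\varepsilon^{-1/2}\log(1/\varepsilon)$, which cancels the logarithm in the denominator of $r$.

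To pass from polynomials to features, we combine Forster's normalization [18] with a Fourier argument in the spirit of [19]. Razborov and Sherstov [9] make this passage by constructing a smooth dual distribution. We instead scale the whole hard instance toward zero and use analytic continuation.

## 4. CONCLUSIONS

For $N^{-1/36}\le\varepsilon\le\varepsilon_0$, replacing peak detectors by linear classifiers takes $N^{\Theta(1/\sqrt\varepsilon)}$ features. Random convolutional features have the optimal exponent up to a constant factor, both in dimension and in weight norm. Training by statistical queries gains at most a factor $O(\log(1/\varepsilon))$ in that exponent.

These are asymptotic, worst-case statements, and we have not optimized the constants. They do not predict performance on a particular data set. We leave open whether the logarithm in Theorem 4 is necessary. We also leave open how many features are needed if a constant fraction of the signals may be misclassified at no further penalty.

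## 5. APPENDIX

*Proof Theorem 1.*
Put $d=\gamma$. Given $(\mathbf w,\theta)$, expand $T_d(2e^{-\theta}x-1)-2=\sum_{j=0}^d\alpha_jx^j$, and define

$$F(\mathbf f)=\sum_{j=0}^d\alpha_j\,\mathcal K\big(\tfrac jd\mathbf w,\mathbf f\big)=\frac1N\sum_sT_d\big(2e^{(\mathbf w\star\mathbf f)_s-\theta}-1\big)-2.$$

If $\lambda=-1$, all arguments of $T_d$ lie in $[-1,1]$, so $F\le-1$. If $\lambda=+1$, every term of the last sum is at least $-1$, and one is at least

$$T_d(1+2\varepsilon)\ge\tfrac12(1+2\sqrt\varepsilon)^d\ge\tfrac12e^{d\sqrt\varepsilon}\ge4N.$$

Hence $F\ge1$. The roots of $T_d(2e^{-\theta}x-1)$ are positive, so its coefficients alternate in sign. This gives $\sum_j|\alpha_j|\le2+T_d(2e+1)\le15^d$.

It remains to approximate $\mathcal K$ uniformly. On $\mathbb B$, the function $\sqrt M\psi(\cdot)_i$ is bounded by $\sqrt2e^{d/2}$ and has Lipschitz constant at most $\sqrt2e^{d/2}(d+\|\mathbf v_i\|)$. By Markov's inequality, $M^{-1}\sum_i\|\mathbf v_i\|\le2N\sqrt{dN}$ except with probability $1/(2N)$. Since $N\le e^d$, both $\mathcal K$ and $\langle\psi(\cdot),\psi(\cdot)\rangle$ are then $e^{O(d)}$-Lipschitz.

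A net of $\mathbb B^2$ with a sufficiently fine mesh $e^{-O(d)}$ has $e^{O(dN)}$ points. Apply Hoeffding's inequality at each of them. Then $e^{O(d)}$ features suffice for

$$\sup_{\mathbf f,\mathbf g\in\mathbb B}\big|\langle\psi(\mathbf g),\psi(\mathbf f)\rangle-\mathcal K(\mathbf g,\mathbf f)\big|\le\tfrac12\,15^{-d}$$

to hold with probability at least $1-1/N$.

On this event, $\mathbf a=2\sum_j\alpha_j\psi(j\mathbf w/d)$ satisfies $\lambda\langle\mathbf a,\psi(\mathbf f)\rangle\ge1$ and $\|\mathbf a\|\sup\|\psi\|\le4(15e)^d$. Finally, $e^{O(d)}=N^{O(1/\sqrt\varepsilon)}$. □

*Proof Lemma 1.*
**From $H$ to a cycle.** Write $H=\prod_{l=1}^{9r}\mathbb Z_{n_l}$. Put $B=2n\lceil1/\varepsilon\rceil\le\varepsilon^{-2}$ and $Q=B^{9r}\le\sqrt N$. For $s\in\mathbb Z_Q$, define a random element of $H$ by

$$h_l(s)=\lfloor n_ls/B^l+\xi_l\rfloor\bmod n_l,$$

with the $\xi_l$ independent and uniform in $[0,1)$. Set $\tilde g_j(s)=\mathbb E\,g_j(h(s))$ and $\tilde V(\mathbf y)=\max_sJ^{-1}\sum_jy_j\tilde g_j(s)$.

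For $\mathbf y\in[-1,1]^J$ we claim that

$$V(\mathbf y)-8n/B\le\tilde V(\mathbf y)\le V(\mathbf y). \tag{4}$$

The upper bound holds because an average is at most a maximum. For the lower bound, take a maximizer $h$ and let $s=\sum_l(Bh_l/n_l)B^{l-1}$. Then $h_l(s)\ne h_l$ with probability at most $n/B$. Each $g_j$ involves at most four coordinates and is bounded by 1, which proves (4).

Next, $x\mapsto\mathbb E\exp(2\pi ia\lfloor n_lx+\xi_l\rfloor/n_l)$ is the piecewise linear interpolant of a character of $\mathbb Z_{n_l}$. Its Fourier series is

$$\sum_{\nu\equiv a\ (\mathrm{mod}\ n_l)}\Big(\frac{\sin(\pi\nu/n_l)}{\pi\nu/n_l}\Big)^2e^{2\pi i\nu x}.$$

The coefficients are nonnegative and sum to the value at zero, which is 1. Taking products at $x=s/B^l$, we obtain $\tilde g_j(s)=\sum_{\nu\in\mathbb Z_Q}\kappa_\nu e^{2\pi i\nu s/Q}$ with $\sum_\nu|\kappa_\nu|\le1$.

Let $\alpha_j$ and $\beta_j$ have unitary Fourier coefficients $|\kappa_\nu|^{1/2}$ and $\kappa_\nu|\kappa_\nu|^{-1/2}$, taken as zero if $\kappa_\nu=0$. They are real, have norm at most 1, and satisfy $\alpha_j\star\beta_j=\tilde g_j$.

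Define two signals on $\mathbb Z_Q$ with $Jm$ channels:

$$W(t)=J^{-1/2}\big(\alpha_j(t)U_j\big)_j,\qquad F(t)=J^{-1/2}\big(\beta_j(t)X_j\big)_j.$$

Both have norm at most 1. Their cross-correlation, summed over channels, has peak $\tilde V(\mathbf y')$, where $y'_j=\langle U_j,X_j\rangle$.

**From many channels to one.** Use consecutive frames of $Jm+1$ samples. The first sample of each frame is a pilot.

- For $0\le t<Q$, frame $t$ of $\mathbf w$ is $\big(Q^{-1/2},\,W(t)/5\big)$.
- For $0\le t<4Q$, frame $t$ of $\mathbf f$ is $\big(Q^{-1/2}\mathbf 1_{Q\le t<3Q},\,F(t\bmod Q)/5\big)$.

All other samples are zero. The frames fit, since $J\le32N^{1/36}\log N$ gives $4Q(Jm+1)\le N$.

At a lag of $s$ whole frames, with $0\le s\le3Q$, the correlation is the pilot overlap plus $(W\star F)_s/25$. The overlap is at most 1, and it equals 1 for $Q\le s\le2Q$. The maximum over these lags is therefore $1+\tilde V(\mathbf y')/25\ge0.96$.

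At every other lag the two pilots do not meet. Cauchy–Schwarz then bounds the correlation by $2/5+\sqrt2/5+2/25<0.77$.

Multiplying both signals by $2/3$ puts them in $\mathbb B$ and makes the peak $\frac49+\frac4{225}\tilde V(\mathbf y')$. The lemma follows from (4), since $V$ is 1-Lipschitz in the maximum norm. □

*Proof Lemma 2.*
Let each row be the sum of three independent uniform basis vectors. A given set of $j$ rows sums to zero only if its $3j$ indices can be matched into equal pairs. This has probability at most $(3j/r)^{3j/2}$. For $c_0=10^{-5}$,

$$\sum_{1\le j\le c_0r}\binom Lj(3j/r)^{3j/2}\le\sum_{j\ge1}(114\sqrt{c_0})^j<1,$$

so some $A$ has property 1. For uniform $\mathbf e$, Hoeffding's inequality shows that property 2 fails with probability at most $2^re^{-L/8}<1$. □

*Proof Lemma 3.*
**Matching moments.** Put $\tau=(\log k)/10$ and $x_j=(\tau^2+j^2)/(2k^2)$ for $|j|\le k$. All $x_j$ are at least $\delta$.

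For a polynomial $q$ of degree at most $k$, interpolate the even polynomial $v\mapsto q((\tau^2+v^2)/(2k^2))$ at $-k,\dots,k$, and evaluate at $v=i\tau$. With $\omega(v)=\prod_{|l|\le k}(v-l)$, averaging the Lagrange weights of $j$ and $-j$ gives

$$q(0)=\sum_{|j|\le k}a_jq(x_j),\qquad a_j=-\frac{i\tau\,\omega(i\tau)}{(\tau^2+j^2)\,\omega'(j)}\in\mathbb R. \tag{5}$$

The product formula for $\sinh$ gives $|\omega(i\tau)|\le k!^2\sinh(\pi\tau)/\pi$. Also $|\omega'(j)|=(k+j)!\,(k-j)!\ge k!^2e^{j^2/(2k)}$. Thus

$$|a_j|\le\frac{\tau\sinh(\pi\tau)}{\pi(\tau^2+j^2)}\,e^{-j^2/(2k)}.$$

Since $\sum_{j\in\mathbb Z}(\tau^2+j^2)^{-1}=(\pi/\tau)\coth(\pi\tau)$, we get $\sum_j|a_j|\le\cosh(\pi\tau)\le k^{1/3}$. Using $e^x-1\le xe^x$, we also get, for large $k$,

$$\sum_j|a_j|\big(e^{kx_j/2}-1\big)\le\frac{\tau\sinh(\pi\tau)}{4\pi k}\,e^{\tau^2/(4k)}\sum_je^{-j^2/(4k)}=O(k^{-1/6}\log k)\le\frac1{32}. \tag{6}$$

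Let $Z$ be the sum of the positive $a_j$. By (5), $\sum_ja_j=1$, so $1\le Z\le k^{1/3}$. Define two probability distributions:

- $\mu_0$ puts mass $a_j/Z$ at $x_j$ for each positive $a_j$.
- $\mu_1$ puts mass $1/Z$ at zero, and mass $|a_j|/Z$ at $x_j$ for each negative $a_j$.

By (5), their moments agree up to degree $k$.

**The arrays.** Set $n=\lceil kZ\rceil\le2kZ$. Under $\pi_b'$, draw row $b$ from $\mu_1$ and the other row from $\mu_0$, with all entries independent. Polynomials of degree at most $k$ have the same expectation under $\pi_0'$ and $\pi_1'$. By (6),

$$\mathbb E_{\pi_b'}\,e^{k\|z\|_1/2}\le\Big(1+\frac1{32Z}\Big)^{2n}\le e^{k/8}. \tag{7}$$

Let $E$ be the event that $\|z\|_1\le1$ and row $b$ contains a zero. Then

$$\mathbb P(E^c)\le e^{-3k/8}+(1-1/Z)^n\le2e^{-3k/8}.$$

Define $\pi_b$ by conditioning $\pi_b'$ on $E$. Property 1 is immediate.

For property 2, Cauchy's estimate bounds the homogeneous part of $G$ of degree $l$ by $(\|z\|_1/4)^l$. Let $G_k$ be the truncation of $G$ to degree $k$. On $E$ we have $|G-G_k|\le4^{-k}$. Everywhere we have $|G_k(z)|\le(k+1)e^{k\|z\|_1/4}$. Cauchy–Schwarz and (7) give

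$$\mathbb E_{\pi_b'}\big[|G_k|\mathbf 1_{E^c}\big]\le\sqrt2\,(k+1)e^{-k/8}.$$

Hence $\mathbb E_{\pi_b}G=\mathbb E_{\pi_b'}G_k+O(ke^{-k/8})$. The main term does not depend on $b$, which proves property 2 for large $k$. □

*Proof Theorem 2.*
The upper bound follows from Theorem 1. For the lower bound, let $k$ be the largest integer with $(\log k)/k\ge1900\sqrt\varepsilon$, and apply Lemma 3. Then $\delta\ge18000\varepsilon$, $n\le\varepsilon^{-4/5}$, and

$$k\asymp\frac{\log(1/\varepsilon)}{\sqrt\varepsilon},\qquad kr\asymp\frac{\log N}{\sqrt\varepsilon}. \tag{8}$$

**Step 1: two distributions.** Draw $\boldsymbol\sigma\in\mathbb F_2^r$ uniformly. Put $\mathbf b=A\boldsymbol\sigma$ in the positive case and $\mathbf b=A\boldsymbol\sigma+\mathbf e$ in the negative case. Then draw arrays $z_i\sim\pi_{b_i}$ independently, for $i\le L$. Call the resulting laws of $\mathbf z=(z_i)$ respectively $\Pi_+$ and $\Pi_-$.

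Write $\pi_b=\bar\pi+(-1)^b\eta$, where $\bar\pi=(\pi_0+\pi_1)/2$. Expanding the product and averaging over $\boldsymbol\sigma$ gives

$$\Pi_+-\Pi_-=\sum_{S\in\mathcal S}\Big(1-(-1)^{\sum_{i\in S}e_i}\Big)\bigotimes_{i\in S}\eta\ \otimes\bigotimes_{i\notin S}\bar\pi.$$

Suppose that a polynomial $G$ has modulus at most 1 on the product of the complex balls $\|z_i\|_1\le4$. Integrate one block at a time. Integration against $\bar\pi$ does not increase the supremum over the remaining blocks. By Lemma 3, integration against $\eta$ multiplies it by at most $e^{-k/10}$. Since $k$ is large, Lemma 2 yields

$$|\mathbb E_{\Pi_+}G-\mathbb E_{\Pi_-}G|\le2^{L+1}e^{-c_0rk/10}\le e^{-c_1kr}=:\Delta. \tag{9}$$

**Step 2: the signals.** Write elements of $H$ as $(\boldsymbol\sigma,\boldsymbol\rho)$. Use $J=4nL$ indices $j=(i,\varphi)$, where $i\le L$ and $\varphi$ runs through the real and imaginary parts of the $2n$ characters of $\mathbb Z_2\times\mathbb Z_n$, with repetitions. Define

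$$g_j(\boldsymbol\sigma,\boldsymbol\rho)=\varphi\big((A\boldsymbol\sigma)_i,\rho_i\big),\qquad y_j(\mathbf z)=-\frac14\sum_vz_i(v)\varphi(v).$$

The $g_j$ satisfy the hypotheses of Lemma 1, and $|y_j(\mathbf z)|\le\|z_i\|_1/4$ also for complex arrays. By Fourier inversion, for $t\ge0$,

$$V(t\mathbf y(\mathbf z))=-\frac t{8L}\min_{\boldsymbol\sigma,\boldsymbol\rho}\sum_iz_i\big((A\boldsymbol\sigma)_i,\rho_i\big).$$

Under $\Pi_+$ the minimum is zero. Under $\Pi_-$ every assignment selects the wrong row in at least $L/4$ arrays, so the minimum is at least $L\delta/4$. For $t\in[1/2,1]$, therefore,

$$\tfrac4{225}V(t\mathbf y(\mathbf z))=0\ \text{ under }\Pi_+,\qquad\tfrac4{225}V(t\mathbf y(\mathbf z))\le-\frac{\delta}{3600}\le-5\varepsilon\ \text{ under }\Pi_-. \tag{10}$$

For $\mathbf y\in[-1,1]^J$, define a distribution $\mathcal D_{\mathbf y}$ as follows. Choose $U$ uniformly in $\{\pm m^{-1/2}\}^{J\times m}$. Obtain $X$ by multiplying each entry of $U_j$ by an independent sign of mean $y_j$. By Hoeffding's inequality, the condition of Lemma 1 fails with probability at most

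$$2Je^{-m\varepsilon^2/2}\le\exp(-N^{1/6})\le\Delta.$$

Fix $\theta=4/9-3\varepsilon$. In the two cases of (10), the detector $(\mathbf w_U,\theta)$ gives $\mathbf f_X$ the labels $+1$ and $-1$ respectively, except with probability $\Delta$. Under $\mathcal D_{\mathbf 0}$, the tuples $U$ and $X$ are independent. Since $V(\mathbf 0)=0$, the label is then $+1$ except with probability $\Delta$.

**Step 3: features give a bounded polynomial.** For any vectors $\mathbf a_U,\phi_X$ of norm at most 1, the Walsh expansion gives

$$P(\mathbf y):=\mathbb E_{\mathcal D_{\mathbf y}}\langle\mathbf a_U,\phi_X\rangle=\sum_{I\subseteq[J]\times[m]}\langle\hat{\mathbf a}(I),\hat\phi(I)\rangle\prod_{(j,l)\in I}y_j.$$

By Cauchy–Schwarz and Parseval, the absolute values of these coefficients sum to at most 1. Thus $|P|\le1$ on the complex unit polydisc.

Define the polynomials $\Phi_\pm(t)=\mathbb E_{\Pi_\pm}P(t\mathbf y(\mathbf z))$. From $\|z_i\|_1\le1$ and (9),

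$$|\Phi_\pm(t)|\le1\ \text{ for complex }|t|\le4,\qquad|\Phi_+(t)-\Phi_-(t)|\le\Delta\ \text{ for }t\in[0,1]. \tag{11}$$

**Step 4: normalization.** Suppose that $\phi$ linearizes the detectors in dimension $M$. We may assume $M\le2^{Jm}$, since otherwise the bound already holds. Put $\phi_X=\phi(\mathbf f_X)$, and let $\mathbf a_U$ be the weights for $(\mathbf w_U,\theta)$.

There are finitely many sign conditions, all strict. After a small perturbation, every $M$ of the $\phi_X$ are linearly independent and every $\mathbf a_U$ is nonzero.

Forster's theorem [18] states that such a family can be brought to satisfy $\mathbb E_X\phi_X\phi_X^\top=I/M$, for uniform $X$, by an invertible linear map followed by normalization to unit length. Apply the inverse transpose to the $\mathbf a_U$ and normalize them too. All signs are preserved. Independence under $\mathcal D_{\mathbf 0}$ gives

$$\mathbb E_{\mathcal D_{\mathbf 0}}|\langle\mathbf a_U,\phi_X\rangle|\ge\mathbb E_{\mathcal D_{\mathbf 0}}\langle\mathbf a_U,\phi_X\rangle^2=\frac1M.$$

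These inner products are positive except with probability $\Delta$. Applying Step 3 to the normalized vectors, we obtain

$$\Phi_+(0)=P(\mathbf 0)\ge1/M-2\Delta. \tag{12}$$

**Step 5: continuation to zero.** On $[1/2,1]$, Step 2 gives $\Phi_+\ge-\Delta$ and $\Phi_-\le\Delta$. With (11), this implies $|\Phi_+|\le2\Delta$ on that interval.

Apply the two-constants theorem [20] to the disc $|t|<4$ slit along $[1/2,1]$. It states that a polynomial bounded by 1 on the disc, and by $\xi\le1$ on the slit, has modulus at most $\xi^{\kappa}$ at zero. Here $\kappa\in(0,1)$ is the harmonic measure of the slit at zero, an absolute constant. By (12),

$$1/M\le2\Delta+(2\Delta)^\kappa\le4e^{-\kappa c_1kr}.$$

The lower bound follows from (8). □

*Proof Theorem 3.*
Use Steps 1–3 above. Draw a uniform label $\lambda$, then $\mathbf z\sim\Pi_\lambda$, then $(U,X)\sim\mathcal D_{\mathbf y(\mathbf z)}$. Put $\mathbf m_U=\mathbb E[\lambda\phi(\mathbf f_X)\mid U]$. Let $\mathbf a_U=\mathbf m_U/\|\mathbf m_U\|$, or zero if $\mathbf m_U=0$. By (11),

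$$\mathbb E\|\mathbf m_U\|=\tfrac12\big(\Phi_+(1)-\Phi_-(1)\big)\le\Delta.$$

Let $\beta_U$ be the probability, given $U$, that the detector does not give $\mathbf f_X$ the label $\lambda$. Its mean is at most $\Delta$, so some $U$ has $\|\mathbf m_U\|+2\beta_U\le3\Delta$.

Fix this $U$ and condition on the label being correct. This moves $\mathbf m_U$ by at most $2\beta_U$. The expected hinge loss of any $\mathbf a$ is then at least $1-3\Delta\|\mathbf a\|$, and (8) completes the proof. □

*Proof Theorem 4.*
We now hide each bit as the parity of an integer inner product, whose value is supplied by the lag. This resembles the Merlin–Arthur protocols for inner products in [21] [22].

**The signals.** Put $n=k=\lfloor1/(250\sqrt\varepsilon)\rfloor$. For $i\le L$, take $\mathbf u_i,\mathbf x_i\in\{0,1\}^k$ with $\mathbf u_i\ne0$, and write $t_i=\langle\mathbf u_i,\mathbf x_i\rangle$. Reading $(A\boldsymbol\sigma)_i$ as 0 or 1, define

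$$Y=\max_{(\boldsymbol\sigma,\boldsymbol\rho)\in H}\frac1L\sum_i\cos\Big(\frac\pi k\big(t_i-(A\boldsymbol\sigma)_i-2\rho_i\big)\Big).$$

If $\mathbf t\bmod2$ lies in $\mathcal C=A\mathbb F_2^r$, then $Y=1$. If it lies in $\mathcal C+\mathbf e$, then Lemma 2 gives

$$Y\le1-\tfrac14\big(1-\cos(\pi/k)\big)\le1-\frac1{2k^2}.$$

For $b\in\{0,1\}$ we can write $e^{-\sqrt{-1}\,\pi b/k}=\zeta_0+\zeta_1(-1)^b$ with $|\zeta_0|,|\zeta_1|\le1$. Each cosine in $Y$ is therefore a sum of four functions allowed in Lemma 1, each multiplied by $\cos(\pi t_i/k)$ or $\sin(\pi t_i/k)$. Let the $J=4L$ numbers $y_j$ be these multipliers divided by 24. Then $V(\mathbf y)=Y/96$.

Each $y_j$ is a power series in $\langle\mathbf u_i/\sqrt k,\mathbf x_i/\sqrt k\rangle$ with absolute coefficient sum at most $\cosh(\pi)/24<1/2$. Using tensor powers, it is the inner product of a vector depending on $\mathbf u_i$ and one depending on $\mathbf x_i$, both of squared norm at most $1/2$.

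By the Johnson–Lindenstrauss lemma [23], these at most $2^{k+1}$ vectors can be mapped to dimension $O(k/\varepsilon^2)\le m$ while changing all inner products, including squared norms, by at most $\varepsilon$. Lemma 1 now provides filters $\mathbf w_{\mathbf u}$ and signals $\mathbf f_{\mathbf x}$.

The two cases differ in $\frac4{225}V$ by at least $1/(10800k^2)\ge5\varepsilon$. The threshold $\theta=\frac49+\frac1{5400}-3\varepsilon$ therefore labels them $+1$ and $-1$ respectively.

**The queries.** Under $\mathcal E_{\mathbf u}$, choose $\lambda$ uniformly, and then choose $\mathbf x$ uniformly subject to the corresponding condition on $\mathbf t\bmod2$. Under $\mathcal E_0$, choose $\lambda$ and $\mathbf x$ independently and uniformly.

Let $\mathbf u_S$ be $\mathbf u$ with the blocks outside $S$ set to zero. Given $\lambda$, the density of $\mathbf x$ relative to the uniform distribution has the form

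$$1+\sum_{S\in\mathcal S}\pm(-1)^{\langle\mathbf u_S,\mathbf x\rangle}.$$

Choose the $\mathbf u_i$ independently and uniformly among nonzero vectors. Then $\mathbf u_S$ is uniform on $(2^k-1)^{|S|}$ Walsh frequencies. For any fixed query $q$, Parseval and Lemma 2 give

$$\mathbb E_{\mathbf u}\big|\mathbb E_{\mathcal E_{\mathbf u}}q-\mathbb E_{\mathcal E_0}q\big|\le2^L(2^k-1)^{-c_0r/2}\le e^{-c_2kr}.$$

Put $R_0=e^{c_2kr/4}$. By (3), $R_0\ge R$ for a suitable $c$.

Fix the learner's randomness and answer all its queries according to $\mathcal E_0$. Let $h$ be its output, and add the query $\lambda h(\mathbf f)$, which has mean zero under $\mathcal E_0$. None of these queries depends on $\mathbf u$. By Markov's inequality, all the answers are within $1/R_0$ of their true values, except with probability at most $(R_0+1)R_0^{-3}\le0.01$.

Outside that event, the answers are valid and $h$ has error at least $1/2-1/R$. Averaging over the learner's randomness gives one $\mathbf u$ for which this happens with probability at least $0.99$. For this $\mathbf u$, the oracle returns the answer under $\mathcal E_0$ when it is valid, and the exact expectation otherwise. □

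## 6. REFERENCES

[1] Abelino Jiménez and Bhiksha Raj. *"Time signal classification using random convolutional features."* ICASSP, 2019.

[2] Gabriel Wachman, Roni Khardon, Pavlos Protopapas, and Charles R. Alcock. *"Kernels for periodic time series arising in astronomy."* ECML PKDD, 2009.

[3] Ali Rahimi and Benjamin Recht. *"Random features for large-scale kernel machines."* NIPS, 2007.

[4] Angus Dempster, François Petitjean, and Geoffrey I. Webb. *"ROCKET: exceptionally fast and accurate time series classification using random convolutional kernels."* Data Mining and Knowledge Discovery 34, 2020.

[5] Adam R. Klivans and Rocco A. Servedio. *"Learning intersections of halfspaces with a margin."* Journal of Computer and System Sciences 74, 2008.

[6] Surbhi Goel and Adam R. Klivans. *"Learning neural networks with two nonlinear layers in polynomial time."* COLT, 2019.

[7] Adam R. Klivans and Alexander A. Sherstov. *"Unconditional lower bounds for learning intersections of halfspaces."* Machine Learning 69, 2007.

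[8] Stefan Tiegel. *"Improved hardness results for learning intersections of halfspaces."* COLT, 2024.

[9] Alexander A. Razborov and Alexander A. Sherstov. *"The sign-rank of AC⁰."* SIAM Journal on Computing 39, 2010.

[10] Gilad Yehudai and Ohad Shamir. *"On the power and limitations of random features for understanding neural networks."* NeurIPS, 2019.

[11] Daniel Barzilai. *"A distribution-free separation between learned and fixed features."* arXiv:2610.25335, 2026.

[12] Michael Kearns. *"Efficient noise-tolerant learning from statistical queries."* Journal of the ACM 45, 1998.

[13] Avrim Blum, Alan Frieze, Ravi Kannan, and Santosh Vempala. *"A polynomial-time algorithm for learning noisy linear threshold functions."* Algorithmica 22, 1998.

[14] Grant Schoenebeck. *"Linear level Lasserre lower bounds for certain k-CSPs."* FOCS, 2008.

[15] Ryan O'Donnell and Rocco A. Servedio. *"New degree bounds for polynomial threshold functions."* Combinatorica 30, 2010.

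[16] Yihong Wu and Pengkun Yang. *"Chebyshev polynomials, moment matching, and optimal estimation of the unseen."* Annals of Statistics 47, 2019.

[17] Mark Bun, Robin Kothari, and Justin Thaler. *"The polynomial method strikes back: tight quantum query bounds via dual polynomials."* STOC, 2018.

[18] Jürgen Forster. *"A linear lower bound on the unbounded error probabilistic communication complexity."* Journal of Computer and System Sciences 65, 2002.

[19] Alexander A. Sherstov. *"The pattern matrix method."* SIAM Journal on Computing 40, 2011.

[20] Thomas Ransford. *"Potential theory in the complex plane."* Cambridge University Press, 1995.

[21] Scott Aaronson and Avi Wigderson. *"Algebrization: a new barrier in complexity theory."* ACM Transactions on Computation Theory 1, 2009.

[22] Elie Abboud and Noga Ron-Zewi. *"Finer-grained reductions in fine-grained hardness of approximation."* ICALP, 2024.

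[23] William B. Johnson and Joram Lindenstrauss. *"Extensions of Lipschitz mappings into a Hilbert space."* Contemporary Mathematics 26, 1984.
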